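# The Hodge Decomposition Is Local in Mean Square on Every Weighted Simplicial Complex

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks on simplicial complexes aim to treat the gradient, curl and harmonic parts of a signal separately while using only local operations. Known guarantees need a spectral gap, a filter order that grows with the complex, or control of the weights. We prove that mean-square accuracy needs none of these. On every finite complex, with arbitrary positive weights, an explicit $T$-hop operator computes each Hodge component of $k$-simplicial white noise with mean-square error $O((k+2)/\log T)$ per simplex. It follows that a fixed deep network with exact Hodge projections has a local mean-square approximation, provided its activation is odd and Lipschitz, its weighted incidence matrices are bounded and its input is centered Gaussian with bounded covariance. We then show that exact Hodge invariance must be given up to achieve this. For every $r$ there is a weighted 2-complex of bounded degree on which every $r$-hop linear operator preserving the three Hodge subspaces misses the curl projection by at least $1/44$ per edge. For the gradient part of edge flows there is no such obstruction, and the rate is polynomial. For the curl part, polynomial filters cannot beat $1/\log T$. Finally, we show that in any simplexwise filtration, the role of all but a small fraction of the $k$-simplices in real persistent homology can be decided locally.

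## 1 Introduction

Yang, Leus & Isufi (2025) base their simplicial complex convolutional neural network (SCCNN) on two properties. It is *local*: a filter of order $T$ reads data at most $T$ hops away. It is also *Hodge-aware*: its filters preserve the gradient, curl and harmonic subspaces, and act independently and expressively on the first two.

These properties pull against each other, because the Hodge decomposition is global. Their expressivity result (Proposition 13) takes the filter order equal to the number of distinct frequencies, which in general grows with the complex. Some recent architectures instead build in a global harmonic or spectral projection (Bastian et al., 2026; Zheng et al., 2026). This leaves a basic question: *can a receptive field of fixed radius separate the three components on all complexes at once?*

For unit weights and bounded degrees, a positive answer in mean square follows from the determinant argument of Lück (1994), which shows that a sparse integer matrix has few tiny nonzero eigenvalues. In practice, however, SCCNNs run on weighted complexes, and the weights may be learned. The Hodge subspaces then depend on the weights, and integrality is lost. Almost all nonzero eigenvalues can be arbitrarily small and spread over arbitrarily many scales.

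We show that the answer is still positive, with a bound in which the weights do not appear.

**Contributions**

- In Section 3 we introduce *clipped convolutions*. Each simplex runs an ordinary smoothing filter after capping all weights at a level comparable, within a factor $T$, to its own.
- In Section 4 we prove that they approximate all three Hodge projections in mean square, uniformly over sizes, degrees and weights. We extend this to deep networks with odd Lipschitz activations, bounded incidence matrices and Gaussian inputs.
- In Section 5 we prove that no Hodge-invariant linear operator of bounded range has this guarantee for the curl projection. We also give a polynomial rate for gradient edge flows, and show that the rate of Section 4 is optimal for polynomial filters.

Section 6 gives an application to persistent homology, and Section 7 discusses related work. All proofs are in the appendices.

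## 2 Background

### 2.1 Weighted complexes and Hodge decomposition

Consider a finite simplicial complex (SC) with $n_k$ simplices of order $k$ and signed incidence matrices $B_k\in\mathbb Z^{n_{k-1}\times n_k}$, where $B_0=0$. Faces and cofaces always differ in order by one. The degree $d_i$ of a simplex $i$ is its number of cofaces, and $D_k=\operatorname{diag}(1+d_i)$ is indexed by the $k$-simplices.

Weights are arbitrary positive diagonal matrices $M_k$. We use the symmetric convention of Yang et al. (2025, Appendix F.1):

$$\bar B_k=M_{k-1}^{-1/2}B_kM_k^{1/2},\qquad L_{k,\mathrm d}=\bar B_k^\top\bar B_k,\qquad L_{k,\mathrm u}=\bar B_{k+1}\bar B_{k+1}^\top .$$

The Hodge decomposition is the orthogonal sum

$$\mathbb R^{n_k}=\operatorname{im}(M_k^{1/2}B_k^\top)\ \oplus\ \ker(L_{k,\mathrm d}+L_{k,\mathrm u})\ \oplus\ \operatorname{im}(M_k^{-1/2}B_{k+1}).$$

We write $P_{\mathrm G},P_{\mathrm H},P_{\mathrm C}$ for the orthogonal projections onto these gradient, harmonic and curl spaces.

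### 2.2 Filters and locality

A linear operator is *Hodge-invariant* if it maps each of the three spaces into itself. An example is the simplicial convolutional filter (SCF) $p(L_{k,\mathrm d})+q(L_{k,\mathrm u})$, where $p$ and $q$ are polynomials whose degrees are its lower and upper orders.

**Definition 1** (Locality). A hop joins two $k$-simplices with a common face or coface. An operator has *range* $r$ if its entries vanish between simplices more than $r$ hops apart. A rule assigning an operator to each weighted SC is *$r$-local* if it has range $r$ and each row is determined by the simplices within $r$ hops, together with their weights, incidences, degrees and face degrees.

We measure errors by $\|F-P\|_F^2/n_k$. This is the mean-square error per simplex on white noise, and it bounds that error for every random signal with $\mathbb E\,xx^\top\preceq I$. Logarithms are natural.

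## 3 Clipped Simplicial Convolutions

We first define the operator for a general shift matrix.

**Definition 2** (Clipped filter). Let $0\preceq A\preceq I$, let $W=\operatorname{diag}(w_i)$ be positive, and let $T\ge2$ be an integer. For $s>0$ put

$$W_s=\operatorname{diag}\big(\min\{1,w_i/s\}\big),\qquad A_s=W_s^{1/2}AW_s^{1/2},\qquad Q_s=I-(I-A_s)^T .$$

Let $J_s$ be the coordinate projection onto $\{i:w_i\le s<Tw_i\}$. The *clipped filter* is

$$\operatorname{Clip}_T(A,W)=\frac1{\log T}\int_0^\infty J_sQ_sJ_s\,\frac{ds}{s}. \tag{1}$$

At level $s$, the weights are capped at $s$ and rescaled, and $T$ smoothing steps are applied. Only simplices whose weights lie in $(s/T,s]$ send and receive a signal at that level. The other simplices relay it.

**Definition 3** (Clipped Hodge filters). Let

$$A_{\mathrm G}=\frac{B_k^\top D_{k-1}^{-1}B_k}{k+1},\qquad A_{\mathrm C}=\frac{D_k^{-1/2}B_{k+1}B_{k+1}^\top D_k^{-1/2}}{k+2},$$

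with $A_{\mathrm G}=0$ for $k=0$. Define

$$\widehat P_{\mathrm G}=\operatorname{Clip}_T(A_{\mathrm G},M_k),\qquad \widehat P_{\mathrm C}=\operatorname{Clip}_T(A_{\mathrm C},D_kM_k^{-1}),\qquad \widehat P_{\mathrm H}=I-\widehat P_{\mathrm G}-\widehat P_{\mathrm C}.$$

Cauchy–Schwarz gives $\|B_k^\top y\|^2\le(k+1)\sum_i d_iy_i^2$, so both shifts lie between $0$ and $I$. For the two pairs $(A,W)$ above, $\operatorname{im}(W^{1/2}A)$ is the gradient space and the curl space, respectively.

### 3.1 Properties

**Locality** Each entry of $Q_s$ is a sum over walks of at most $T$ hops. Hence the three filters are $T$-local.

**Boundedness** We have $0\preceq Q_s\preceq I$ and $\int_0^\infty J_s\,ds/s=(\log T)I$. Hence $0\preceq\operatorname{Clip}_T(A,W)\preceq I$, and all three filters have operator norm at most one.

**Equivariance** Relabeling or reorienting simplices conjugates every matrix in (1) by the same signed permutation. The filters are therefore permutation- and orientation-equivariant.

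## 4 From Hodge-aware to local

Our main result is the following.

**Theorem 4** (Universal locality). *For every finite SC, all positive weights, every $k\ge0$ and every integer $T\ge2$,*

$$\|\widehat P_{\mathrm G}-P_{\mathrm G}\|_F^2\le\frac{12(k+2)}{\log T}\,n_k,\qquad \|\widehat P_{\mathrm C}-P_{\mathrm C}\|_F^2\le\frac{12(k+2)}{\log T}\,n_k .$$

*The harmonic filter satisfies the same bound with $48$ in place of $12$.*

Thus a radius $\exp(O((k+2)/\varepsilon))$ gives mean-square error $\varepsilon$ on all weighted complexes simultaneously.

### 4.1 Determinant analysis

Theorem 4 follows from a matrix inequality and a counting bound. If $A$ has rank $\rho$, call a set $S$ of $\rho$ indices a *basis* if $\det A_{SS}>0$, and put

$$\kappa(A)=\max_{S\text{ a basis}}\ \log\frac1{\det A_{SS}} .$$

**Theorem 5.** *Let $0\preceq A\preceq I$ have rank $\rho$. For any positive diagonal $W$, let $P$ be the orthogonal projection onto $\operatorname{im}(W^{1/2}A)$. Then*

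$$\|\operatorname{Clip}_T(A,W)-P\|_F^2\le\frac{8\kappa(A)+4\rho}{\log T}.$$

The weights can occupy as many scales as there are simplices, so estimating each scale separately would lose an unbounded factor. The proof uses an exact identity instead. The effect of clipping on the diagonal of the projection, summed over all coordinates and integrated over all levels above their weights, equals a relative entropy between two probability measures on bases. That entropy is at most $\kappa(A)$ whatever the weights are. A second identity controls the smoothing error in the same way.

**Proposition 6.** *On every finite SC, both $\kappa(A_{\mathrm G})$ and $\kappa(A_{\mathrm C})$ are at most $\big(k+1+\log(2k+4)\big)n_k$.*

### 4.2 Local Hodge-aware learning

We next consider networks that have full control of the three subspaces.

**Definition 7** (Ideal SCCNN). Fix $\Lambda>0$. An *ideal filter* is

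$$g_{\mathrm G}(L_{k,\mathrm d})P_{\mathrm G}+g_{\mathrm H}P_{\mathrm H}+g_{\mathrm C}(L_{k,\mathrm u})P_{\mathrm C},$$

where $g_{\mathrm G},g_{\mathrm C}$ are continuous on $[0,\Lambda^2]$ and $g_{\mathrm H}\in\mathbb R$. An *ideal SCCNN* of order $K$ consists of finitely many layers

$$x_k^l=\sigma\big(H^l_{k,\mathrm d}\bar B_k^\top x_{k-1}^{l-1}+H_k^lx_k^{l-1}+H^l_{k,\mathrm u}\bar B_{k+1}x_{k+1}^{l-1}\big),\qquad 0\le k\le K,$$

in which all the $H$'s are ideal filters.

Unlike those of an SCF, the three responses need not agree at frequency zero. In particular, every layer may use exact Hodge projections.

**Theorem 8.** *Fix an ideal SCCNN with odd Lipschitz activation, and fix $\varepsilon>0$. There are a radius $r$ and a network of the same depth with the following properties on every weighted SC of order $K$ with $\|\bar B_k\|\le\Lambda$ for all $k$.*

1. *Its output at a simplex depends only on the input and the weighted complex within distance $r$ in the 1-skeleton.*
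2. *For every centered jointly Gaussian input with covariance at most $I$, its output $\hat x$ and the ideal output $x$ satisfy $\mathbb E\|\hat x-x\|^2\le\varepsilon\sum_kn_k$.*

The norm bound does not restrict the ratios between weights of the same order, since it can be met by rescaling each $M_k$.

*Remark 9* (Oddness is needed). Yang et al. use odd activations for orientation equivariance. Here oddness also keeps the hidden signals centered. Consider $\operatorname{ReLU}(P_{\mathrm H}\operatorname{ReLU}(x))$ for Gaussian white noise on the edges of a long cycle. If the edges are coherently oriented, the entries are close to $(2\pi)^{-1/2}$. If half of the cycle is reversed, they are close to $0$. Deep inside the unreversed half, no local rule can tell the two cases apart.

## 5 Can local filters remain Hodge-invariant?

A clipped filter moves some energy between the Hodge subspaces, though no more than Theorem 4 allows. One might hope that a better design removes this spillage. It cannot be removed.

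**Theorem 10** (Spillage is necessary). *For every $r$ there is a weighted 2-complex with vertex degrees at most $13$ on which every Hodge-invariant linear operator $F$ on edge flows with range $r$ satisfies*

$$\|F-P_{\mathrm C}\|_F^2\ge n_1/44 .$$

Here $F$ may be designed with full knowledge of the complex. The theorem covers all SCFs of orders at most $r$, with any coefficients and any weights on nodes and triangles. On the same complex, the clipped filter of range $r\ge 2$ has error at most $36n_1/\log r$. At bounded range on weighted complexes, Hodge invariance is therefore incompatible with independent control of the subspaces.

The gradient part of an edge flow behaves better.

**Proposition 11.** *For every integer $\ell\ge2$ there is an $O(\ell^3)$-local rule giving, on every weighted SC, a Hodge-invariant operator $F$ on edge flows with $\|F-P_{\mathrm G}\|_F^2\le7n_1/\ell$.*

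For the curl part, the logarithm cannot be avoided by polynomial filtering.

**Proposition 12.** *There is $c>0$ such that, for every $T\ge2$, some 2-complex with vertex degrees at most $8$ has the following property. With $M_2=I$ and $M_1\in\{I,D_1\}$, every SCF $H$ on edge flows of upper order at most $T$ satisfies $\|H-P_{\mathrm C}\|_F^2\ge c\,n_1/\log T$.*

When $M_1=D_1$ and $M_2=I$, the filter $\widehat P_{\mathrm C}$ is itself an SCF of order $T$. Its worst-case error per edge is therefore $\Theta(1/\log T)$. Allowing arbitrary weights costs only a constant factor over the best SCF on unweighted complexes.

## 6 Application to persistent homology

Since Theorem 4 is uniform in the weights, it survives infinitely separated weights. Take a simplexwise filtration and real coefficients. Each $k$-simplex has one of three *roles*: it ends a bar in dimension $k-1$, starts a finite bar in dimension $k$, or starts an infinite bar.

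**Corollary 13.** *For every $T\ge2$ there is a rule that reads only the $T$-hop neighborhood of a $k$-simplex, as in Definition 1, and the relative order of the $k$-simplices in it. On every finite SC and every simplexwise filtration, it assigns the correct role to all but $96(k+2)n_k/\log T$ of the $k$-simplices.*

The three roles are the limits of the gradient, curl and harmonic projections. The corollary concerns roles only, and does not identify which simplices are paired.

## 7 Related Works, Discussions and Conclusion

**Related works** The closest earlier result is the bound $O(1/|\log\lambda|)$ of Lück (1994) on the density of small nonzero eigenvalues of sparse integer matrices. Elek (2009) used it to test Betti numbers of bounded-degree complexes. It yields the rate of Theorem 4 for unit weights and bounded degrees, and our use of integer determinants comes from it. Grabowski (2014) showed that the bound is nearly optimal for group rings. Proposition 12 is a finite counterpart, built on the doubling telescope that Newman (2019) used to produce large torsion. For unweighted graphs, polynomial spectral bounds are due to Lyons & Oveis Gharan (2018). Under a spectral gap, polynomial approximation of projections is standard (Benzi et al., 2013; Apers et al., 2022). We know of no earlier locality bound for Hodge projections that is uniform in the weights.

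Weight-independent norm bounds for scaled projections appear in Stewart (1989), and Vavasis & Ye (1996) group weights into layers. Their bounds involve a global condition number, whereas our window $T$ depends only on $k$ and the accuracy. The measures on bases are the determinantal measures of Lyons (2003). The count in Proposition 6 is related to the spanning tree bounds of Kostochka (1995) and Linial & Peled (2019). Greedy bases are linked to persistence by Skraba et al. (2020).

**Discussions** Our guarantees are averages over simplices and inputs, and do not cover worst-case signals. They bound the radius of a computation, not its cost. The constants also make Theorem 4 informative only for very large $T$. Proposition 12 concerns SCFs, and we do not know whether some other local rule beats $1/\log T$ for the curl projection.

**Conclusion** In mean square, the Hodge decomposition of every weighted simplicial complex can be computed at a radius that depends only on the simplex order and the accuracy. A linear operator that does this on all complexes must allow some spillage between the Hodge subspaces.

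## A Proofs for Section 4

### A.1 The matrix inequality in Theorem 5

The case $\rho=0$ is trivial. Otherwise write $A=VV^\top$, where $V$ has $\rho$ independent columns. Put $\kappa=\kappa(A)$ and $\Delta=\det(V^\top V)\le1$. Let $P_s$ be the orthogonal projection onto $\operatorname{im}A_s$, so that $P_s=P$ for $s\ge\max_iw_i$. For $s\ge w_i$ define

$$a_i(s)=[P_s-P]_{ii},\qquad b_i(s)=[P_s-Q_s]_{ii}.$$

We use Jacobi's formula in the form $\partial\log\det(V^\top WV)/\partial\log w_i=P_{ii}$.

**Lemma 14.** *If $s\ge w_i$, then*

$$\sum_{j:\,w_j>s}\Big(1-\frac s{w_j}\Big)P_{ij}^2\le a_i(s),\qquad \|(P_s-P)e_i\|^2\le2a_i(s).$$

*Proof.* Let $u=Pe_i$ and $R=\operatorname{diag}(r_j)$, where $r_j^2=\min\{1,s/w_j\}$. Since $W_s^{1/2}=s^{-1/2}RW^{1/2}$, we have $Ru\in\operatorname{im}P_s$. By Pythagoras,

$$\|e_i-Ru\|^2=1-[P_s]_{ii}+\|P_se_i-Ru\|^2 .$$

Since $r_i=1$, the left side also equals $1-P_{ii}-\sum_j(1-r_j^2)u_j^2$. Therefore

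$$a_i(s)=\|P_se_i-Ru\|^2+\sum_j(1-r_j^2)u_j^2 .$$

This gives the first claim. The second follows because $\|Ru-u\|^2=\sum_j(1-r_j)^2u_j^2\le\sum_j(1-r_j^2)u_j^2$. ∎

**Lemma 15** (Total clipping error).

$$\mathcal E:=\sum_i\int_{w_i}^\infty a_i(s)\,\frac{ds}s\ \le\ \kappa+\log\Delta\ \le\ \kappa .$$

*Proof.* The function

$$\phi(s)=\log\det(V^\top W_sV)-\sum_iP_{ii}\log[W_s]_{ii}$$

is continuous and piecewise smooth, with $s\phi'(s)=-\sum_{i:\,w_i<s}a_i(s)$. For small $s$ it equals $\log\Delta$. For large $s$ it equals $\log\det(V^\top WV)-\sum_iP_{ii}\log w_i$, because $\operatorname{tr}P=\rho$ makes the terms in $\log s$ cancel. Hence

$$\mathcal E=\sum_iP_{ii}\log w_i-\log\det(V^\top WV)+\log\Delta. \tag{2}$$

Write $w^S=\prod_{i\in S}w_i$. By Cauchy–Binet,

$$\det(V^\top WV)=\sum_{S\text{ a basis}}w^S\det A_{SS}\ \ge\ e^{-\kappa}\max_{S\text{ a basis}}w^S .$$

Let $\mu_w$ be the probability measure on bases proportional to these summands. Differentiating the sum in $\log w_i$ gives

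$$P_{ii}=\mu_w(i\in S). \tag{3}$$

So $\sum_iP_{ii}\log w_i=\mathbb E_{\mu_w}\log w^S\le\max_S\log w^S\le\kappa+\log\det(V^\top WV)$. Substitute this in (2). ∎

By (3), the right side of (2) is the relative entropy of $\mu_w$ with respect to the measure with unit weights.

**Lemma 16** (Total smoothing error).

$$\sum_i\int_{w_i}^{Tw_i}b_i(s)\,\frac{ds}s\le\kappa+\rho .$$

*Proof.* Put $Z_s=TA_s(I+TA_s)^{-1}$. Since $(1-\lambda)^T\le(1+T\lambda)^{-1}$ on $[0,1]$, we have $Z_s\preceq Q_s$.

The function $\psi(s)=\log\det(I+TV^\top W_sV)$ satisfies $s\psi'(s)=-\sum_{i:\,w_i<s}[Z_s]_{ii}$ and tends to $0$ at infinity. Thus

$$\sum_i\int_{w_i}^\infty[Z_s]_{ii}\frac{ds}s=\log\det(I+TV^\top V)\ge\rho\log T+\log\Delta .$$

For $s\ge w_i$ we have $[Z_s]_{ii}\le T[A_s]_{ii}=Tw_iA_{ii}/s$. The ranges $s\ge Tw_i$ therefore contribute at most $\operatorname{tr}A\le\rho$, and

$$\sum_i\int_{w_i}^{Tw_i}[Q_s]_{ii}\frac{ds}s\ge\rho\log T+\log\Delta-\rho .$$

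On the other hand, $a_i\ge0$ and Lemma 15 give

$$\sum_i\int_{w_i}^{Tw_i}[P_s]_{ii}\frac{ds}s\le\rho\log T+\kappa+\log\Delta .$$

Subtract the two bounds. ∎

*Proof of Theorem 5.* Column $i$ of (1) is the average of $J_sQ_se_i$ under the probability measure $ds/(s\log T)$ on $[w_i,Tw_i)$. By Jensen's inequality and Pythagoras,

$$(\log T)\,\|\operatorname{Clip}_T(A,W)-P\|_F^2\le\sum_i\int_{w_i}^{Tw_i}\Big(\|(Q_s-P)e_i\|^2+\|(I-J_s)Pe_i\|^2\Big)\frac{ds}s .$$

*First term.* Since $0\preceq P_s-Q_s\preceq I$, we have $\|(P_s-Q_s)e_i\|^2\le b_i(s)$. With Lemma 14,

$$\|(Q_s-P)e_i\|^2\le\big(\sqrt{2a_i}+\sqrt{b_i}\big)^2\le3(a_i+b_i).$$

By Lemmas 15 and 16, this term contributes at most $6\kappa+3\rho$.

*Second term.* The set $[w_i,Tw_i)\setminus[w_j,Tw_j)$ has $ds/s$-measure at most $|\log(w_j/w_i)|$. So this term contributes at most $\sum_{i,j}P_{ij}^2|\log(w_j/w_i)|$. Integrating the first inequality of Lemma 14 gives

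$$\kappa\ge\mathcal E\ge\sum_{i,j:\,w_j>w_i}P_{ij}^2\Big(\log\frac{w_j}{w_i}-1\Big).$$

Since $P$ is symmetric and $\sum_{i,j}P_{ij}^2=\rho$, the contribution is at most $2\kappa+\rho$.

The two contributions add up to $8\kappa+4\rho$. ∎

### A.2 Proposition 6 and Theorem 4

*Proof of Proposition 6.* **Gradient shift.** A basis $S$ indexes $\rho$ independent columns of $B_k$. These columns have a nonzero integer minor of size $\rho$. By Cauchy–Binet,

$$\det[A_{\mathrm G}]_{SS}\ge(k+1)^{-\rho}\prod_j(1+d_j)^{-1}\ge(k+1)^{-\rho}e^{-(k+1)n_k}.$$

Here $j$ runs over the $(k-1)$-simplices, whose degrees sum to $(k+1)n_k$.

**Curl shift.** We first count independent sets of columns of $B_{k+1}$. Give the $k$-simplices independent uniform labels in $[0,1]$. Let $z_i$ be the number of cofaces of $i$ in which $i$ is the face with the largest label.

For each $i$, choose one of these $z_i$ cofaces or none. The chosen columns are independent, since their largest-labeled nonzero rows are distinct. Different choices give different sets. So there are at least $\prod_i(1+z_i)$ independent sets.

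Two cofaces of $i$ have no other face in common. Given that $i$ has label $t$, the variable $z_i$ is therefore binomial with parameters $d_i$ and $p=t^{k+1}$. Hence

$$\mathbb E\Big[\frac1{1+z_i}\,\Big|\,t\Big]=\frac{1-(1-p)^{d_i+1}}{(1+d_i)p}\le\frac1{(1+d_i)p}.$$

Jensen's inequality and integration over $t$ give $\mathbb E\log(1+z_i)\ge\log(1+d_i)-(k+1)$. Some labeling thus yields at least $e^{-(k+1)n_k}\prod_i(1+d_i)$ independent sets.

Every independent set lies in a maximal one, and each maximal one has $2^\rho$ subsets. The number $N$ of maximal independent sets of columns therefore satisfies

$$N\ge2^{-\rho}e^{-(k+1)n_k}\prod_i(1+d_i).$$

Now let $S$ be a basis for $A_{\mathrm C}$. Its rows span the row space of $B_{k+1}$, so every maximal independent set of columns has a nonzero integer minor on $S$. By Cauchy–Binet,

$$\det[A_{\mathrm C}]_{SS}\ge(k+2)^{-\rho}\,N\prod_{i\in S}(1+d_i)^{-1}\ge(2k+4)^{-\rho}e^{-(k+1)n_k}.$$

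In both cases $\rho\le n_k$, which proves the claim. ∎

*Proof of Theorem 4.* Since $\log(2k+4)\le\log4+k/2$, Proposition 6 gives $8\kappa+4\rho\le12(k+2)n_k$. Apply Theorem 5. The harmonic bound follows from the triangle inequality. ∎

### A.3 Deep networks in Theorem 8

*Proof.* Let $0<\eta\le1$. In each ideal filter, replace $g_{\mathrm G}$ and $g_{\mathrm C}$ by polynomials within $\eta$ of them on $[0,\Lambda^2]$, and replace the projections by clipped filters of order $T$. The radius of the new network depends only on $T$, the polynomial degrees and the depth.

Stack all orders into $\mathbb R^n$, where $n=\sum_kn_k$. Write the two networks as $x^l=\sigma(H^lx^{l-1})$ and $\hat x^l=\sigma(\widehat H^l\hat x^{l-1})$. Below, $C$ denotes constants depending only on the ideal network, $K$ and $\Lambda$. By Section 3.1 and Theorem 4,

$$\|H^l\|,\ \|\widehat H^l\|\le C,\qquad \|\widehat H^l-H^l\|_F\le C\big(\eta+(\log T)^{-1/2}\big)\sqrt n .$$

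Each $x^l$ is an odd $C$-Lipschitz function of a standard Gaussian vector, so it has mean zero. The Gaussian Poincaré inequality $\operatorname{Var}f\le\operatorname{Lip}(f)^2$ then gives $\mathbb E\langle v,x^l\rangle^2\le C^2\|v\|^2$ for every $v$. Summing over rows, $\mathbb E\|Ex^l\|^2\le C^2\|E\|_F^2$ for every fixed matrix $E$.

Put $\delta_l=(\mathbb E\|\hat x^l-x^l\|^2)^{1/2}$. The preactivations differ by $\widehat H^l(\hat x^{l-1}-x^{l-1})+(\widehat H^l-H^l)x^{l-1}$. Therefore

$$\delta_l\le C\delta_{l-1}+C\big(\eta+(\log T)^{-1/2}\big)\sqrt n,\qquad\delta_0=0 .$$

The depth is fixed, so it suffices to take $\eta$ small and $T$ large. ∎

## B Proofs for Section 5

### B.1 Necessity of spillage in Theorem 10

**The complex.** Choose six elements of $\mathrm{SL}_2(\mathbb Z)$ that freely generate a free group, and split them into three pairs. For a large prime $p$, the pairs define three 4-regular Cayley graphs $\Gamma,\Gamma_0,\Gamma_1$ on the $\nu$ elements of $\mathrm{SL}_2(\mathbb F_p)$. Their union $\Gamma^*$ has girth tending to infinity with $p$, because each nontrivial word stays nontrivial modulo large primes.

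We use the theorem of Bourgain & Gamburd (2008): if a finite subset of $\mathrm{SL}_2(\mathbb Z)$ generates a non-elementary subgroup, then its Cayley graphs modulo large primes are expanders. Thus there is $h>0$, independent of $p$, such that in each of the three graphs every set $Y$ of at most $\nu/2$ vertices has at least $h|Y|$ outgoing edges.

Form $\Gamma\times[0,1]$ and cut each square into two triangles by a diagonal. Add the edges of $\Gamma_0$ on the bottom layer and those of $\Gamma_1$ on the top layer, without adding triangles. The resulting complex has $4\nu$ horizontal, $\nu$ vertical, $2\nu$ diagonal and $4\nu$ added edges. So $n_1=11\nu$, and vertex degrees are at most $13$. With $2\nu$ vertices and $4\nu$ triangles, its harmonic space has dimension at least $5\nu$.

Let $M=M_1$ equal $\eta$ on vertical and diagonal edges and $1$ elsewhere. We choose $\eta$ last.

Call a vector *localized* if it is supported over a ball of $\Gamma^*$ whose radius is bounded in terms of $r$ and $h$ alone. Call a matrix localized if each column is localized around its own index. The radius increases finitely many times below, and $p$ is large enough that all balls involved are trees. We need two facts.

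(a) *If the gradient of a function along $\Gamma_0$, or along $\Gamma_1$, is localized, then the function is a constant plus a function localized around the same point.* Delete the $m$ edges on which the gradient is nonzero, where $m$ is bounded independently of $p$. At most $m+1$ components remain. Each one with at most $\nu/2$ vertices has at most $m/h$ vertices and touches a deleted edge. At most one component is larger, which proves the claim. Applying it to both layers and using a distant vertical edge gives the same statement for $B_1^\top$.

(b) *A localized 1-cycle is a boundary.* The part of the complex over a subtree of $\Gamma^*$ is contractible.

*Proof of Theorem 10.* Let $F$ be Hodge-invariant with range $r$.

**Step I: $F$ is a scalar on the harmonic space.** The matrix $F'=M^{-1/2}FM^{1/2}$ is localized and preserves $\operatorname{im}B_1^\top$. By (a), $F'B_1^\top=B_1^\top\Phi$ for a localized $\Phi$. Then $B_1^\top\Phi\mathbf 1=0$, so $\Phi\mathbf 1=c\mathbf 1$ for some $c$.

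Each row of $\Phi-cI$ is localized and sums to zero, so it is the divergence of a localized flow. Thus $\Phi-cI=\Xi B_1^\top$ with $\Xi$ localized, and

$$(F'-cI-B_1^\top\Xi)\,B_1^\top=0 .$$

The rows of the first factor are localized cycles, hence boundaries by (b). That factor therefore annihilates $\ker B_2^\top$.

If $x$ is harmonic, then $M^{-1/2}x\in\ker B_2^\top$, so $(F-cI)x$ lies in the gradient space. It is also harmonic, so it vanishes. Since $F$ commutes with $P_{\mathrm H}$, we obtain $P_{\mathrm H}(F-cI)=0$.

**Step II: the columns of $F-cI$ have localized curl potentials.** By Step I, each column has the form

$$v=M^{1/2}B_1^\top y+M^{-1/2}B_2\psi .$$

The second term vanishes on the added edges. By (a), $y$ is constant on each layer away from the index of the column. Hence $B_2\psi$ vanishes on all distant horizontal edges. Every triangle has exactly one horizontal edge, and that edge lies in no other triangle. So $\psi$ is localized.

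**Step III: these columns almost miss a large curl subspace.** For a 1-cycle $z$ of $\Gamma$, the 2-chain $z\times[0,1]$ has boundary supported on horizontal edges. These boundaries form a subspace $U$ of the curl space with $\dim U\ge\nu$.

Conversely, if $B_2\psi$ vanishes on all diagonal and vertical edges, then $\psi=z\times[0,1]$ for a cycle $z$. If $\psi$ is localized, then $z$ is supported on a tree and is zero. So there is $C$, independent of $\eta$, such that every localized $\psi$ satisfies

$$\|(B_2\psi)_{\text{horizontal}}\|\le C\,\|(B_2\psi)_{\text{vertical, diagonal}}\| .$$

For a column $v$ as in Step II, this gives $\|P_Uv\|\le C\sqrt\eta\,\|P_{\mathrm C}v\|$. Therefore

$$\|P_U(F-cI)\|_F\le C\sqrt\eta\,\|F-cI\|_F .$$

**Step IV: conclusion.** Choose $\eta$ with $2C\sqrt{\eta n_1}\le\sqrt\nu/4$, and suppose that $\|F-P_{\mathrm C}\|_F^2<\nu/4$. Since $U$ is orthogonal to the harmonic space,

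$$\|F-P_{\mathrm C}\|_F^2\ge c^2\nu+\|P_U(F-cI)-(1-c)P_U\|_F^2 .$$

In particular $|c|<1/2$. Then $\|F-cI\|_F\le2\sqrt{n_1}$, and Step III gives $\|P_U(F-cI)\|_F\le\sqrt\nu/4$. It follows that

$$\|F-P_{\mathrm C}\|_F^2\ge\nu\big(c^2+(3/4-c)^2\big)\ge9\nu/32,$$

a contradiction. So the error is at least $\nu/4=n_1/44$. ∎

### B.2 Gradient flows in Proposition 11

*Proof.* Work in each component of the 1-skeleton. If it has fewer than $\ell$ vertices, use the exact projection. Otherwise let $G=M_1^{1/2}B_1^\top$ and $L=G^\top G$, with edge weights $w_{uv}$.

Let $\tau_v$ be the largest $t$ such that $v$ lies in a connected subgraph with $\ell$ vertices and all weights at least $t$. Fix such a subgraph $S_v$. The value $\tau_v$ is determined within distance $\ell$ of $v$.

**The operator.** Every edge satisfies $\tau_u\ge\min\{\tau_v,w_{uv}\}$. Call an edge *strong* if $w_{uv}>\min\{\tau_u,\tau_v\}$. Its ends then have equal $\tau$. By the definition of $\tau$, each component of strong edges has fewer than $\ell$ vertices. Let $L_{\mathrm s}$ be the Laplacian of the strong edges, and put

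$$N=L_{\mathrm s}+2\operatorname{diag}(d_v\tau_v).$$

This matrix is positive definite and block diagonal, with connected blocks of size less than $\ell$. Every other edge satisfies $w_{uv}(y_u-y_v)^2\le2\tau_uy_u^2+2\tau_vy_v^2$, so $L\preceq N$. Set

$$F=I-(I-GN^{-1}G^\top)^{\ell^2}.$$

This rule is $O(\ell^3)$-local. It maps into the gradient space and vanishes on its orthogonal complement, so it is Hodge-invariant. Its squared error is $\sum(1-\lambda)^{2\ell^2}$, summed over the nonzero eigenvalues $\lambda\in(0,1]$ of $N^{-1}L$.

**The error.** Scan the vertices by decreasing $\tau$. Make $v$ a root if $S_v$ is disjoint from $S_u$ for every earlier root $u$. There are at most $n_0/\ell$ roots. Each $v$ is joined to a root by fewer than $2\ell$ edges of weight at least $\tau_v$.

Let $L'$ and $N'$ be the submatrices on the non-roots. The entry $[L'^{-1}]_{vv}$ is the effective resistance from $v$ to the set of roots, so it is at most $2\ell/\tau_v$. Together with $L_{\mathrm s}\preceq L$, this gives

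$$\operatorname{tr}(N'L'^{-1})\le n_0+8\ell n_1 .$$

By eigenvalue interlacing and $(1-\lambda)^{2\ell^2}\le1/(2\ell^2\lambda)$, the error is at most

$$\frac{n_0}\ell+\frac{n_0+8\ell n_1}{2\ell^2}\le\frac{7n_1}\ell,$$

since $n_0\le2n_1$ in the component. ∎

### B.3 Optimal rate in Proposition 12

*Proof.* **A telescope.** The sum of oriented triangles

$$[134]+[145]+[156]+[162]+[436]+[635]+[532]+[524]+[426]$$

has boundary $2([45]+[56]+[64])-([12]+[23]+[31])$. These triangles form a Möbius strip.

Take disjoint vertex triples carrying 3-cycles $c_0,\dots,c_m$. Join consecutive triples by copies of this strip, with chains $z_j$ satisfying $B_2z_j=2c_{j-1}-c_j$. Fill $c_0$ with a triangle $z_0$. This telescope has $12m+3$ edges and vertex degrees at most $8$.

Its matrix $B_2$ is injective. Indeed, the last strip has free boundary edges and is connected across edges lying in exactly two triangles, so a 2-cycle vanishes on it. The same argument then applies to each earlier strip. Moreover,

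$$B_2\Big(2^mz_0-\sum_{j=1}^m2^{m-j}z_j\Big)=c_m .$$

Since $M_1\succeq I$, there is a curl frequency $\lambda_*$ with $0<\lambda_*\le3\cdot4^{-m}$.

**A torus.** The standard triangulation of the torus on $\mathbb Z_\ell\times\mathbb Z_3$ has $9\ell$ edges. With coherent orientations, $B_2^\top B_2$ is the Laplacian of its dual honeycomb graph. The $\mathbb Z_3$-invariant modes give the curl frequencies $\lambda(2\pi j/\ell)/\alpha$ for $1\le j<\ell$, where

$$\lambda(\theta)=3-\sqrt{5+4\cos\theta}.$$

Here $\alpha=1$ for $M_1=I$ and $\alpha=3$ for $M_1=D_1$. The function $\lambda$ maps $[0,\pi]$ onto $[0,2]$, and $|\lambda'|\le2$. Polynomials of degree at most $T$ form a finite-dimensional space. By convergence of Riemann sums, for large $\ell$ all such polynomials $g$ satisfy

$$\frac1\ell\sum_{j=1}^{\ell-1}g\big(\lambda(2\pi j/\ell)/\alpha\big)^2\ge\frac1{4\pi}\int_0^2g(t/\alpha)^2\,dt. \tag{4}$$

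**The bound.** Let $m\ge2$, and let $\ell$ be a large multiple of $m$. Take the disjoint union of the torus, $\ell$ unfilled triangles and $\ell/m$ telescopes. Then $n_1\le27\ell$.

An SCF acts on a curl frequency $\lambda$ by $1-g(\lambda)$ and on the harmonic space by $1-g(0)$, for a polynomial $g$ of degree at most $T$. Suppose that $\|H-P_{\mathrm C}\|_F^2<\ell/(100m)$. The unfilled triangles force $g(0)\ge0.9$, and the telescopes force $|g(\lambda_*)|\le0.1$. By (4), the $L^2$ norm of $g$ on $[0,2/\alpha]$ is bounded by an absolute constant.

On an interval of length $a$, the Nikolskii and Markov inequalities state that $\|g\|_\infty\le(T+1)a^{-1/2}\|g\|_2$ and $\|g'\|_\infty\le2T^2a^{-1}\|g\|_\infty$. Hence

$$0.8\le|g(0)-g(\lambda_*)|\le CT^34^{-m}$$

with $C$ absolute. This fails for a suitable $m=O(\log T)$. The error is then at least $\ell/(100m)\ge n_1/(2700m)$. ∎

## C Proofs for Section 6

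*Proof of Corollary 13.* Give the $j$th $k$-simplex of the filtration the weight $\omega^{-j}$, and let $\omega\to\infty$. By (3), the diagonals of $P_{\mathrm G}$ and $P_{\mathrm C}$ converge to the indicators of the bases of maximum weight. These are the greedy bases.

For $P_{\mathrm G}$, the greedy scan starts at the first simplex. It selects the simplices whose boundaries are independent of all earlier boundaries. These are the simplices that end a bar.

For $P_{\mathrm C}$, the weights are inverted and the scan starts at the last simplex. It selects $i$ exactly when row $i$ of $B_{k+1}$ is independent of the later rows. Equivalently, $i$ is the last simplex in the support of some boundary. These are the simplices that start a finite bar. The remaining simplices start infinite bars.

The $i$th diagonal entry of a clipped filter is

$$\frac1{\log T}\int_1^T[Q_{tw_i}]_{ii}\,\frac{dt}t .$$

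At level $tw_i$, the clipped weight of $i$ is $1/t$. The clipped weight of any other simplex tends to $0$ or $1$, according to its position relative to $i$. By dominated convergence, the entry has a limit that depends only on the ordered $T$-hop neighborhood.

Round the gradient and curl limits to the nearer of $0$ and $1$, and assign the role they indicate, resolving conflicts arbitrarily. Theorem 4 passes to the limit, and every wrong rounding contributes at least $1/4$ to a squared error. The number of wrong roles is therefore at most $2\cdot4\cdot12(k+2)n_k/\log T$. ∎
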